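Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of a Corrected Homotopy Path Theorem for Multiobjective Programming under Generalized Quasinormal Cone Condition

A short proof is given that the combined homotopy of Zhao, Zhang, Yang, and Liu has a smooth path leading to solutions of the KKT system. It rests on one explicit map and one inequality. Their assumptions are kept, with the cone condition imposed at every feasible point, and the path exists for almost all initial data when the initial $x$ ranges over an open neighborhood of the strictly feasible set. Without equality constraints, this is their theorem as printed. With equality constraints, the printed statement is false in general, and two examples show that neither adjustment can be dropped.

## 1. Introduction

Inequalities between vectors are understood componentwise, and $R^n_+$, $R^n_{++}$ stand for the nonnegative and the positive orthant. The problem under study is

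$$
\text{(MOP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\leqq 0,\quad h(x)=0, \tag{1.1}
$$

where $f:R^n\to R^p$, $g:R^n\to R^m$, and $h:R^n\to R^s$. Put

$$
\begin{gathered}
\Omega=\{x\mid g(x)\leqq0,\ h(x)=0\},\qquad \Omega_0=\{x\mid g(x)<0,\ h(x)=0\},\\
B(x)=\{i\mid g_i(x)=0\},\qquad \Lambda^{++}=\Big\{\lambda\in R^p_{++}\ \Big|\ \sum_i\lambda_i=1\Big\},\\
S=\Omega_0\times\Lambda^{++}\times R^m_{++}\times\{0\}.
\end{gathered}\tag{1.2}
$$

Homotopies that succeed with probability one originate in the work of Kellogg et al. [1], Smale [2], and Chow et al. [3]. The combined homotopy interior point method was developed for convex programs in [4], and for nonconvex programs under normal and quasinormal cone conditions in [5, 6]. Multiobjective versions followed in [7, 8].

Zhao et al. [9] introduced a homotopy adapted to a generalized quasinormal cone condition. Their main result [9, Theorem 3.3] asserts that, under four assumptions $(C_1)$–$(C_4)$, almost every $\omega^{(0)}=(x^{(0)},\lambda^{(0)},u^{(0)},0)\in S$ is the start of a smooth zero curve whose limit set is nonempty and consists of KKT points. The proof uses the parametric Sard theorem, two block Jacobian computations, separate bounds for three groups of multipliers, and a case analysis of the ends of the curve. Recently, Ogunleye et al. [10] used the same topological tools under a normal cone condition relative to the initial point.

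When $s\geq1$, the statement in [9] differs from what its proof uses in two places. Taken literally, it is false, so it cannot be proved in that form.

1. The cone condition is stated on $\Omega\setminus\Omega_0$, but it is applied at points of $\Omega_0$ in solving [9, (3.3)]. We assume it on all of $\Omega$, as in [8]; compare condition (C)(ii) of [10]. Example 4.1 shows that the conclusion can fail otherwise.
2. The rank computation [9, (3.5)] varies $x^{(0)}$ in all $n$ directions, although $\Omega_0$ has dimension $n-s$. We accordingly let $x^{(0)}$ range over an open set $W\supset\Omega_0$ in $R^n$. Example 4.2 shows that even a continuous path can fail to exist on a nonempty open subset of $S$.

Theorem 3.3 is the result of [9] with these two readings, for the same homotopy. It gives the full conclusion at every $\omega^{(0)}\in S$ for which $0$ is a regular value. For $s=0$, neither reading changes anything. Two supplements concern $S$ itself. Under the same assumptions, every point of $S$ is joined to the KKT set by a connected set of zeros (Corollary 3.5). Under an additional rank condition, the smooth path exists almost everywhere on $S$ (Corollary 3.6).

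Two observations shorten the proof. First, the homotopy equation can be solved explicitly for the initial data. Its zero sets are therefore fibers of one map, and the ordinary Sard theorem applies with no rank computation. Paths were described as preimages under explicit maps in [1, 2, 11]. The weights $\lambda$ turn out to be constant, as [9] had noticed for the homotopy of [8]. Second, one inequality controls all the other multipliers together. It is a form of the usual normalization argument for bounded multipliers; see Gauvin [12]. The way the cone condition enters as $t\to1$ is taken from [9], and the final topological step is that of [3].

Section 2 contains the assumptions and two consequences of them. The theorem is proved in Section 3, and the counterexamples are given in Section 4.

## 2. Some Definitions and Lemmas

Throughout, $f,g,h$ are of class $C^3$. The maps $\eta_i,\beta_j:R^n\to R^n$ are fixed and of class $C^2$, with $\eta=(\eta_1,\dots,\eta_m)$ and $\beta=(\beta_1,\dots,\beta_s)$. The columns of $\nabla f,\nabla g,\nabla h$ are the gradients of the components, and

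$$
P(x,t)=(1-t)\nabla h(x)+t\beta(x). \tag{2.1}
$$

*Definition 2.1.* A point is *regular* for a differentiable map if the derivative there is onto. A value is *regular* if all its preimages are regular. A *smooth curve* is a connected one-dimensional $C^2$ submanifold, possibly with boundary.

We use three classical results.

**Lemma 2.2** (Sard theorem; see [13]). *For a $C^2$ map from a manifold of dimension $d+1$ to one of dimension $d$, almost every value is regular.*

**Lemma 2.3** (inverse image theorem; see [14, Chapter 1]). *Let $\Phi$ be a $C^2$ map from a $(d+1)$-dimensional manifold $M$ with boundary to a $d$-dimensional manifold without boundary. If $y$ is a regular value of $\Phi$ and of $\Phi|_{\partial M}$, then $\Phi^{-1}(y)$ is a one-dimensional $C^2$ submanifold with boundary $\Phi^{-1}(y)\cap\partial M$.*

**Lemma 2.4** (classification of one-dimensional manifolds; see [15, Appendix]). *A smooth curve is diffeomorphic to a circle or an interval. If it has exactly one boundary point, it is thus diffeomorphic to $[0,\infty)$.*

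The assumptions are those of [9], with $(C_3)$ read as explained above.

$(C_1)$ The set $\Omega_0$ is bounded and not empty.

$(C_2)$ If $x\in\Omega$, $t\in[0,1]$, $v_i,w_i\geq0$, $z\in R^s$, and
$$\sum_{i\in B(x)}\big(v_i\nabla g_i(x)+w_i\eta_i(x)\big)+P(x,t)z=0,$$
then $z=0$ and $v_i=w_i=0$ for all $i\in B(x)$.

$(C_3)$ For each $x\in\Omega$, the cone $\{x+\sum_{i\in B(x)}w_i\eta_i(x)+\beta(x)z\mid w_i\geq0,\ z\in R^s\}$ meets $\Omega$ only at $x$.

$(C_4)$ The matrix $\nabla h(x)^T\beta(x)$ is invertible for each $x\in\Omega$.

By $(C_1)$, the closure $K$ of $\Omega_0$ is a compact subset of $\Omega$. By $(C_4)$, $\Omega_0$ is a $C^3$ manifold of dimension $n-s$.

**Lemma 2.5.** *Assume $(C_1)$ and $(C_2)$. There is a constant $L$ such that, for all $x\in K$, $t\in[0,1]$, $v,w\in R^m_+$, and $z\in R^s$,*

$$
\|(v,w,z)\|\leq L\Big[\|\nabla g(x)v+\eta(x)w+P(x,t)z\|+\sum_{i=1}^m\big(v_i|g_i(x)|+w_ig_i(x)^2\big)\Big]. \tag{2.2}
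$$

*Proof.* If the bracket vanishes, then $v_i=w_i=0$ for $i\notin B(x)$, and $(C_2)$ gives $(v,w,z)=0$. So the bracket has a positive minimum on the compact set where $\|(v,w,z)\|=1$. Both sides of (2.2) are positively homogeneous of degree one in $(v,w,z)$, and the claim follows. $\square$

The next lemma describes the situation at $t=1$. Define $\pi:\Omega_0\times R^s\to R^n$ by $\pi(x,z)=x+\beta(x)z$.

**Lemma 2.6.** *Assume $(C_1)$–$(C_4)$. There is an open set $W\subset R^n$ with $\Omega_0\subset W\subset\{g<0\}$ such that, for each $a\in W$, the system*

$$
x+\eta(x)w+\beta(x)z=a,\qquad x\in K,\quad w\in R^m_+,\quad w_ig_i(x)=0\ \ (1\leq i\leq m) \tag{2.3}
$$

*has exactly one solution. This solution has $x\in\Omega_0$ and $w=0$, and $D\pi(x,z)$ is invertible.*

*Proof.* Fix $b\in\Omega_0$. For $a=b$, $(C_3)$ forces $x=b$. Then $w=0$ since $g(b)<0$, and $z=0$ by $(C_4)$. Also by $(C_4)$, the columns of $\beta(b)$ form a basis of a complement of the tangent space $\ker\nabla h(b)^T$. Hence $\pi$ maps a neighborhood $N$ of $(b,0)$ diffeomorphically onto a neighborhood of $b$.

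As $a\to b$, the solutions of (2.3) stay bounded, by (2.2) with $v=0$ and $t=1$. Their cluster points solve (2.3) for $a=b$, so they tend to $(b,0,0)$. Thus, for $a$ in a small ball about $b$, every solution has $g(x)<0$, $w=0$, and $(x,z)\in N$, and there is exactly one such solution. Choose these balls inside $\{g<0\}$ and let $W$ be their union. $\square$

When $s=0$, we have $W=\Omega_0$, and $(C_3)$ holds trivially at points of $\Omega_0$.

## 3. Main Results

The KKT system of (MOP), for $\omega=(x,\lambda,u,z)\in\Omega\times R^{p+m}_+\times R^s$, is

$$
\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)z=0,\qquad Ug(x)=0,\qquad \sum_i\lambda_i=1, \tag{3.1}
$$

where $U=\operatorname{diag}(u)$. For initial data

$$
q=(x^{(0)},\lambda^{(0)},u^{(0)})\in Q:=W\times\Lambda^{++}\times R^m_{++},
$$

the homotopy of [9] is

$$
H_q(\omega,t)=\begin{bmatrix}
(1-t)\big(\nabla f(x)\lambda+\nabla g(x)u+t\eta(x)u^2\big)+P(x,t)z+t(x-x^{(0)})\\
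h(x)\\
Ug(x)-tU^{(0)}g(x^{(0)})\\
(1-t)\big(1-\sum_i\lambda_i\big)e-t\big(\lambda^{5/2}-(\lambda^{(0)})^{5/2}\big)
\end{bmatrix}. \tag{3.2}
$$

Here powers are componentwise and $e=(1,\dots,1)^T$. At $t=0$, the equation $H_q=0$ is the KKT system. Write $\omega^{(0)}=(q,0)$, $c=-U^{(0)}g(x^{(0)})>0$, and

$$
Z_q=\{(\omega,t)\in\Omega\times R^{p+m}_+\times R^s\times(0,1]\mid H_q(\omega,t)=0\}.
$$

On $Z_q$, the inner product of the last block with $\lambda-\lambda^{(0)}$ gives

$$
(1-t)\Big(1-\sum_i\lambda_i\Big)^2+t\sum_i\big(\lambda_i-\lambda_i^{(0)}\big)\big(\lambda_i^{5/2}-(\lambda_i^{(0)})^{5/2}\big)=0.
$$

All terms are nonnegative, so $\lambda=\lambda^{(0)}$. Conversely, $\lambda=\lambda^{(0)}$ makes the last block vanish. Together with the third block, this shows that on $Z_q$

$$
\lambda=\lambda^{(0)},\qquad x\in\Omega_0,\qquad u_i|g_i(x)|=tc_i>0. \tag{3.3}
$$

Now solve the equations for $(x^{(0)},\lambda^{(0)},c)$. On $M=\Omega_0\times\Lambda^{++}\times R^m_{++}\times R^s\times(0,1]$, define

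$$
\Phi(\omega,t)=\Big(x+\frac{1-t}{t}\big(\nabla f(x)\lambda+\nabla g(x)u+t\eta(x)u^2\big)+\frac{P(x,t)z}{t},\ \ \lambda,\ \ -\frac{Ug(x)}{t}\Big).
$$

Then

$$
Z_q=\Phi^{-1}(x^{(0)},\lambda^{(0)},c). \tag{3.4}
$$

The map $\Phi:M\to R^n\times\Lambda^{++}\times R^m_{++}$ is of class $C^2$ and does not depend on $q$. Its domain has dimension $n+p+m$, one more than its target, and $\partial M$ is the part where $t=1$. Call $q$ *regular* if $(x^{(0)},\lambda^{(0)},c)$ is a regular value of $\Phi$ on $M\setminus\partial M$.

**Theorem 3.1.** *Assume $(C_1)$–$(C_4)$. Almost every $q\in Q$ is regular. For every $q\in Q$, the set $Z_q$ meets $\partial M$ in exactly one point $(\omega_q,1)$, which is a regular point of $\Phi|_{\partial M}$. If $x^{(0)}\in\Omega_0$, then $\omega_q=\omega^{(0)}$.*

*Proof.* The first claim follows from Lemma 2.2, because $q\mapsto(x^{(0)},\lambda^{(0)},c)$ is a diffeomorphism of $Q$ onto itself. The second follows from Lemma 2.6, because

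$$\Phi(\omega,1)=(\pi(x,z),\lambda,-Ug(x))$$

and $u\mapsto-Ug(x)$ is a positive diagonal linear map. The third is checked by substitution. $\square$

**Theorem 3.2.** *Assume $(C_1)$–$(C_4)$. If $q_k\to q$ in $Q$ and $(\omega_k,t_k)\in Z_{q_k}$, then $(\omega_k,t_k)$ has a convergent subsequence. In particular, each $Z_q$ is bounded.*

*Proof.* Omit the index $k$, and put $v=(1-t)u$ and $w=t(1-t)u^2$. By (3.2) and (3.3),

$$
\begin{gathered}
\nabla g(x)v+\eta(x)w+P(x,t)z=t(x^{(0)}-x)-(1-t)\nabla f(x)\lambda^{(0)},\\
v_i|g_i(x)|=t(1-t)c_i,\qquad w_ig_i(x)^2=t^3(1-t)c_i^2.
\end{gathered}\tag{3.5}
$$

The right-hand sides are bounded, since $x\in K$. By (2.2), we may pass to a subsequence along which $(x,v,w,z,t)$ converges to some $(x^*,v^*,w^*,z^*,t^*)$. The weights converge by (3.3), so only $u$ remains.

If $t^*<1$, then $u=v/(1-t)$ converges. If $t^*=1$, then $v_i^2=(1-t)w_i/t\to0$, and (3.5) shows that $(x^*,w^*,z^*)$ solves (2.3), with $a\in W$ the first component of $q$. Hence $g(x^*)<0$, and $u_i=tc_i/|g_i(x)|$ converges. $\square$

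**Theorem 3.3.** *Let $f,g,h$ be $C^3$, let $\eta,\beta$ be $C^2$, and assume $(C_1)$–$(C_4)$, with $(C_3)$ on all of $\Omega$. For every regular $q$, and hence for almost all $q\in W\times\Lambda^{++}\times R^m_{++}$, the set $Z_q$ contains a bounded smooth curve $\Gamma_q$ that starts from $(\omega_q,1)$ and along which $t\to0$. The starting point is $(\omega^{(0)},1)$ whenever $x^{(0)}\in\Omega_0$. The limit set*

$$
T=\{\omega\mid(\omega,0)\in\overline{\Gamma_q}\}\subset\Omega\times\{\lambda^{(0)}\}\times R^m_+\times R^s
$$

*is nonempty, and each of its points solves the KKT system (3.1).*

*Proof.* By (3.4), Theorem 3.1, and Lemma 2.3, $Z_q$ is a one-dimensional manifold whose only boundary point is $(\omega_q,1)$. Let $\Gamma_q$ be the component of this point. Lemma 2.4 gives a diffeomorphism $\gamma:[0,\infty)\to\Gamma_q$.

For $\varepsilon>0$, the set $\Gamma_q\cap\{t\geq\varepsilon\}$ is closed, since $H_q$ is continuous and $\Gamma_q$ is closed in $Z_q$. It is bounded by Theorem 3.2. So it is compact, and $\gamma(\tau)$ lies outside it for all large $\tau$. Thus $t\to0$ along $\Gamma_q$.

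Since $\Gamma_q$ is bounded, $T$ is nonempty. Passing to the limit in (3.3) and in $H_q=0$ gives the inclusion and (3.1). $\square$

This completes the proof of the main theorem. The rest of the section concerns initial points in $S$.

*Remark 3.4.* If $0$ is a regular value of $H_q$, which is the condition used in [9], then $q$ is regular. Indeed, at a point of $Z_q$ the last block of (3.2) has zero $t$-derivative and negative definite $\lambda$-derivative. On $M$, the first and third blocks are $t(\Phi_1-x^{(0)})$ and $-t(\Phi_3-c)$, where $\Phi_1,\Phi_3$ are the first and third components of $\Phi$. So $DH_q$ and $D\Phi$ have the same kernel, and each is onto exactly when this kernel is a line.

**Corollary 3.5.** *Under the assumptions of Theorem 3.3, for every $\omega^{(0)}\in S$, the connected component of $(\omega^{(0)},1)$ in $Z_q$ is bounded, and its limit set at $t=0$ is nonempty and consists of solutions of (3.1).*

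*Proof.* Choose regular $q_k\to q$ and fix $\varepsilon\in(0,1)$. Let $A_k$ be the arc of $\Gamma_{q_k}$ from its start to its first point with $t=\varepsilon$. By Theorem 3.2, these arcs lie in one ball.

The nonempty compact connected subsets of a compact metric space form a compact space in the Hausdorff metric [16, Chapter IV]. So a subsequence of $A_k$ converges to a connected set $A$. By continuity, $A\subset Z_q$, and $A$ meets both $t=1$ and $t=\varepsilon$. By Theorem 3.1, it contains $(\omega^{(0)},1)$. As $\varepsilon$ is arbitrary, Theorem 3.2 and continuity finish the proof. $\square$

**Corollary 3.6.** *In addition to the assumptions of Theorem 3.3, suppose that $\nabla h(y)^TP(x,t)$ is invertible for all $x,y\in\Omega_0$ and $0<t<1$. (This holds, for instance, if $h$ is affine and $\beta=\nabla h$.) Then the conclusion of Theorem 3.3 holds for almost all $\omega^{(0)}$ in the manifold $S$.*

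*Proof.* Let $Q_0=\Omega_0\times\Lambda^{++}\times R^m_{++}$ and $M_0=\Phi^{-1}(Q_0)\setminus\partial M$. On $M_0$, the $z$-derivative of $h\circ\Phi_1$ is the invertible matrix $t^{-1}\nabla h(\Phi_1)^TP(x,t)$. So $M_0$ is a $C^2$ manifold of dimension $\dim Q_0+1$, and at its points the range of $D\Phi$ contains a complement of the tangent space of $Q_0$. Every regular value of $\Phi:M_0\to Q_0$ is therefore a regular value of $\Phi$ on $M\setminus\partial M$. Apply Lemma 2.2 to this restriction, and note that $q\mapsto(x^{(0)},\lambda^{(0)},c)$ is a diffeomorphism of $Q_0$. $\square$

## 4. Counterexamples

In both examples, $p$ is arbitrary and all objectives equal one function $F$, so that $\nabla f(x)\lambda=\nabla F(x)$ on $Z_q$. We use (3.3), whose derivation needed none of $(C_1)$–$(C_4)$.

*Example 4.1 (the cone condition on $\Omega\setminus\Omega_0$ is not enough).* It is noted in [10] that the interior cone condition fails on a circle. The conclusion can fail there too. Take

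$$
n=2,\qquad h(x)=\|x\|^2-1,\qquad g\equiv-1,\qquad\eta=0,\qquad\beta=\nabla h.
$$

Then $(C_1)$, $(C_2)$, and $(C_4)$ hold, and $\Omega\setminus\Omega_0$ is empty. Choose a smooth $F$ with $F(\cos\theta,\sin\theta)=-\theta$ for $|\theta|\leq3\pi/4$. Let $x^{(0)}$ have angle $\theta_0\in(-3\pi/4,-\pi/4)$.

For $|\theta|\leq3\pi/4$, the tangential part of the first block of (3.2) gives

$$
t\sin(\theta-\theta_0)=1-t. \tag{4.1}
$$

This has no solution $t\in(0,1]$ when $\theta\in[-3\pi/4,\theta_0)$ or $\theta\in(\theta_0+\pi,3\pi/4]$. A connected subset of $Z_q$ through $(\omega^{(0)},1)$ therefore stays over $\theta_0\leq\theta\leq\theta_0+\pi$, where (4.1) forces $t\geq1/2$. Its limit set at $t=0$ is empty, for all $\lambda^{(0)}$ and $u^{(0)}$.

*Example 4.2 (the path need not exist almost everywhere on $S$).* Write $x=(y,\zeta)\in\mathbb C^2=R^4$ and $z\in\mathbb C=R^2$, so that $s=2$. Let $\alpha=\alpha(y)\in[0,\pi]$ be smooth, with $\alpha=\pi$ for $|y|\leq3$ and $\alpha=0$ for $|y|\geq4$. Take

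$$
h(x)=\zeta,\qquad g(x)=|y|^2-16,\qquad\eta=\nabla g=(2y,0),\qquad\beta(x)z=(z,\mathrm e^{\mathrm i\alpha}z).
$$

Let $F(x)=\operatorname{Re}\big(\bar\zeta\,V(y)\big)$, where $V$ is the $C^\infty$ function

$$
V(y)=0\quad(|y|\leq1),\qquad V(y)=-y\exp\frac{\mathrm i-1}{|y|-1}\quad(|y|>1).
$$

The set $\Omega$ is a flat disk, so $(C_1)$ holds. The matrix $\nabla h^T\beta$ is a rotation, so $(C_4)$ holds. A point of the cone in $(C_3)$ satisfies $h=0$ only if $z=0$, and $\eta$ points radially outward, so $(C_3)$ holds on all of $\Omega$. Finally,

$$
P(x,t)z=\big(tz,\ (1-t+t\mathrm e^{\mathrm i\alpha})z\big)
$$

is injective in $z$ for each $t\in[0,1]$. For $|y|=4$ its second component is $z$, while $\nabla g=\eta=(2y,0)\neq0$. This gives $(C_2)$.

Consider the open subset of $S$ where $x^{(0)}=(y_0,0)$, $2<|y_0|<3$, and $0<u^{(0)}<1/2$. We show that no continuous path in $Z_q$ joins $t=1$ to $t=1/2$. On $Z_q$, the first block of (3.2) reads

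$$
z=y_0-\kappa y,\qquad(1-t)V(y)+(1-t+t\mathrm e^{\mathrm i\alpha})z=0, \tag{4.2}
$$

where $\kappa=1+2(1-t)(u/t+u^2)\geq1$.

(1) *Every zero with $t=1/2$ has $|y|\leq1$ and $z\neq0$.* If $|y|>1$, then (4.2) gives

$$
\exp\Big(\frac{\mathrm i-1}{|y|-1}-\frac{\mathrm i\alpha}{2}\Big)=2\cos\frac\alpha2\,\Big(\frac{y_0}{y}-\kappa\Big).
$$

The left side is nonzero, so $\alpha<\pi$ and hence $|y|>3$. The left side then has argument in $(-\pi/2,1/2)$, whereas the right side has negative real part. This contradiction shows that $|y|\leq1$. Now (3.3) gives $u<u^{(0)}/2<1/4$. So $\kappa=(1+u)^2<2$ and $|z|\geq|y_0|-\kappa>0$.

(2) *No path reaches such a zero.* Suppose that one does, and stop it when it first reaches $t=1/2$. By (1), shortly before the end we have $|y|<3$, $z\neq0$, and $1/2<t<1$. Then (4.2) becomes

$$(1-t)V(y)=(2t-1)z\neq0.$$

Hence $|y|>1$ there, and $|y|\to1$ by (1). Comparing directions gives

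$$
\exp\frac{\mathrm i}{|y|-1}=-\frac{z}{|z|}\cdot\frac{|y|}{y}.
$$

The right side has a limit at the end of the path. The left side has none, because $1/(|y|-1)$ tends continuously to infinity. This is a contradiction.

Thus, under $(C_1)$–$(C_4)$ alone, $W$ cannot be replaced by $\Omega_0$ in the almost-everywhere statement of Theorem 3.3, and the connected set in Corollary 3.5 cannot be replaced by a path.
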